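# Hiding analytic functions in the gravitational force law: tight lower bounds beyond the kernel regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala, Das, Panigrahy and Zhang gave a bound of $k^{O(\log(k/\epsilon))}$ samples for learning the Newtonian force among $k$ bodies with a wide network, when the ratio $R$ of the largest to the smallest distance is constant. They asked whether their bounds can be substantially improved. We study this question for all methods that are equivariant under rotations of the input vector, including feature learning in fully connected networks of any size. Our main tool is a simulation theorem: on a finite set of inputs, every one-hidden-layer network with analytic activations is exactly the force exerted by identical point masses, viewed in a rotated frame. When only distances to the target body are constrained, we deduce that the statistical query complexity of learning gravity is $k^{\Theta(R\log(k/\epsilon))}$. When all pairwise distances are constrained, $R$ must grow at least like $k^{1/3}$, and at that scale the complexity is $\exp(\Theta(k^{1/3}\log k))$ for constant error. Both lower bounds hold unconditionally for noisy gradient descent, on a single distribution with exact labels. For plain SGD, we give a reduction from learning with errors.

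## 1 Introduction

Neural networks are routinely fitted to data generated by physical laws. A natural explanation for their success is that such laws are analytic. Agarwala et al. (2020) made this quantitative, and their leading example was the force

$$
\mathbf F=\sum_{j=2}^k m_1m_j\frac{x_j-x_1}{\|x_j-x_1\|^3}\tag{1}
$$

on one of $k$ bodies in $\mathbb R^3$. With its dependence on the distance ratio $R$ restored, their bound is $k^{O(R^2\log(k/\epsilon))}$.

That is a high price for a formula that can be evaluated in linear time. Their analysis treats the network as a kernel method, so one might expect a network that learns features to do much better. Can a fully connected network learn Newton's law in polynomial time, under every input distribution?

### 1.1 Our contributions

The hypothesis on distances has two versions, and we treat both.

- In the *shell* geometry, the distances from body 1 lie in $[1,R]$. The experiments of Agarwala et al. impose a constraint of this kind.
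- In the *separated* geometry, all pairwise distances lie in $[1,R]$. Their theorem assumes this version. Comparing volumes gives $k\le(2R+1)^3$, so here $R$ cannot stay constant as $k$ grows.

We first show that gravity contains other analytic functions.

**Theorem 2 (informal).** *Let $g$ be a sum of ridge functions that are analytic within distance $O(1/R)$ of $[-1,1]$. On any finite set of inputs, the labelled examples of $g$ are exact examples of (1) in the shell geometry, up to a fixed padding and rescaling and an orthogonal change of coordinates. The number of bodies is polynomial in the parameters of $g$.*

Gradient descent on a Gaussian-initialized fully connected network is unaffected by such a change of coordinates. If it learns the one function (1), it therefore learns every such $g$. This observation, a second construction for separated bodies, and an improved upper bound give the following.

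**Theorems 1 and 3 (informal).** *For rotation-equivariant methods, the statistical query complexity of learning (1) is given by the last column below. The lower bounds also hold for noisy gradient descent at every width and depth. A kernel method attains the upper bounds in both time and samples.*

| Geometry | Bound of Agarwala et al. | This paper |
|---|---|---|
| Shell | $k^{O(R^2\log(k/\epsilon))}$ | $k^{\Theta(R\log(k/\epsilon))}$ |
| Separated, $R=8k^{1/3}$, fixed $\epsilon$ | $\exp(O(k^{2/3}\log^2k))$ | $\exp(\Theta(k^{1/3}\log k))$ |

In this model, feature learning can improve on a kernel method only by a constant factor in the exponent.

Plain SGD is not a statistical query algorithm, so we treat it by reductions. A polynomial-time equivariant learner for separated bodies would solve learning with errors in polynomial time (Theorem 4). In the shell geometry with $R=6$, running time $k^{o(\log k)}$ would give an $n^{o(\log n)}$ algorithm for learning decision trees of depth $\log_2 n$ (Corollary 1).

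## 2 Preliminaries

### 2.1 Background

Rotation-invariant kernels in high dimension are limited to low-degree polynomials under broad conditions (Ghorbani et al., 2021; Donhauser et al., 2021). Those results do not cover feature learning. Agarwala et al. (2021) restate the gravity bound and prove lower bounds for other problems, such as decision trees. We know of no published hardness result for learning the force law itself. Doron-Arad and Mossel (2026) prove hardness of a different task, predicting three-body trajectories.

Ng (2004) and Li et al. (2021) used the symmetry of training to prove polynomial sample lower bounds. The closest works to ours use symmetry to prove computational bounds. Shamir (2018) does so for algorithms invariant under general linear maps, which requires whitening the data. Abbe and Boix-Adserà (2022) bound noisy gradient descent under invariant input distributions. They also show that SGD cannot learn a sum modulo 8 from noisy labels, assuming that parity with noise is hard. Pozdnyakov (2026) applies this approach to the Möbius function. We follow the same strategy of finding a hard class in the orbit of one function. Our task is to find it inside (1), with exact labels, using only orthogonal maps and respecting the distance constraints.

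Several ingredients are borrowed.

- The parity lower bounds are due to Kearns (1998), Blum et al. (1994) and, for noisy gradient descent, Abbe and Sandon (2020).
- Periodic ridge functions appear as hard targets in Song et al. (2017) and Shamir (2018). One-hot encodings of table lookups appear in Daniely and Vardi (2021).
- Learning a decryption function is the method of Kearns and Valiant (1994), which Klivans and Sherstov (2009) applied to Regev's cryptosystems.
- Representing a harmonic function by exterior sources and dilating a contraction to an isometry are classical.

### 2.2 Notation

Norms are Euclidean unless marked, and $f(y)=y/\|y\|^3$ for $y\in\mathbb R^3$. The constants $c,C$ and all implied constants are absolute, and $k$ is sufficiently large.

A configuration $X\in\mathbb R^{4k}$ lists the positions $x_j$ and the masses $m_j\in[0,1]$. It is *admissible* if $\|x_1\|\le R$ and it satisfies the constraints of the geometry under discussion. In the shell geometry, bodies other than body 1 may coincide. Our unit of length is the minimum allowed distance. Agarwala et al. instead scale the configuration to unit length, which amounts to dividing $\epsilon$ by a polynomial in $k$ and $R$.

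As in their proof and experiments, the label is one component of the force, $F(X)=\mathbf F(X)\cdot e_1$. The other two components vanish in all our hard instances, so revealing them would not help.

**Definition 1.** A *frame-free learner* receives examples $(UX,F(X))$. Here $X$ follows an arbitrary distribution on admissible configurations, and $U$ is an arbitrary unknown orthogonal $4k\times4k$ matrix. With probability at least $2/3$, the learner must return $\hat F$ with

$$\mathbb E\,|\hat F(UX)-F(X)|\le\epsilon .$$

Its running time includes one evaluation of $\hat F$.

By a *fully connected network* we mean any model $\mathcal N(WX,\theta')$ in which $W$ is initialized with i.i.d. centered Gaussian entries, independently of the other parameters $\theta'$. The substitution $X\mapsto UX$, $W\mapsto WU^{\mathsf T}$ preserves the law of the initialization and maps runs of gradient descent to runs of gradient descent. This remains true with minibatches, momentum, weight decay, norm clipping and isotropic noise. The law of the test error is therefore the same in every frame (Ng, 2004). If such a network learns gravity under every distribution in the usual coordinates, it is a frame-free learner. As usual, this statement concerns exact arithmetic.

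A *statistical query* of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of a labelled example, with error at most $\tau$.

For the lower bounds we use the following *standard ranges*, which also define the exponent $D$.

- **Shell:** $R\ge6$, $\epsilon\le1/40$, and $D:=R\ln(k/\epsilon)\le k^{1/20}$.
- **Separated:** $8k^{1/3}\le R\le k^{2/5}$, $\epsilon=1/40$, and $D:=R$.

## 3 Theory

### 3.1 Kernel learning bounds

We begin with the upper bound that the rest of the paper will match. It is proved in Appendix A.

**Theorem 1.** *Let $R\ge1$ and $\epsilon\le1/40$. There is a frame-free kernel learner whose time and sample size are $k^{O(R\log(k/\epsilon))}$ in the shell geometry and $k^{O(R\log(1/\epsilon))}$ in the separated geometry. It can be implemented with statistical queries, with the same bounds on their number and inverse tolerance.*

In both standard ranges this bound is $k^{O(D)}$.

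### 3.2 Simulating analytic functions

Throughout this section, $Z$ is a subset of the unit ball of $\mathbb R^n$.

**Definition 2.** An *encoding* is a map

$$\iota(z)=(\alpha,\lambda,\lambda z,0,\dots,0)\in\mathbb R^{4k},\qquad \alpha\in\mathbb Z^4,\quad\lambda\in\mathbb N .$$

A function $g:Z\to\mathbb R$ is *realized through* $\iota$ if there is an orthogonal $U$ such that, for all $z\in Z$, the vector $U\iota(z)$ is an admissible configuration of unit masses and

$$\mathbf F(U\iota(z))=g(z)e_1 .$$

In that case $(\iota(z),g(z))$ is an example of the force law in the frame $U^{\mathsf T}$. If a whole class is realized through one encoding, every frame-free learner learns that class. The matrix $U$ depends on $g$, but it never has to be computed.

#### 3.2.1 Univariate analytic functions

Let

$$\Omega_R=\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta|<1+12/R,\ \ |\operatorname{Im}\zeta|<12/R\}.$$

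Call $\psi$ an *$(R,B)$-activation* if it is holomorphic on $\Omega_R$, bounded there by $B$, and real on the real axis.

**Lemma 1.** *Let $R\ge6$, let $\psi$ be an $(R,B)$-activation, and let $\mathcal V\subset[-1,1]$ have at most $V\ge1$ elements. There is an even number $J=O(V+RB)$ of paths $y_j(u)=p_j+\kappa_jue_3$, with $|\kappa_j|\le R$, such that $1\le\|y_j(u)\|\le R$ for $|u|\le1$ and*

$$\sum_{j=1}^J f(y_j(u))=\psi(u)e_1\qquad\text{for all }u\in\mathcal V .$$

*Proof.* We construct a signed density, replace it by finitely many signed masses, and then replace those by unit masses.

Put $\ell=R/6\ge1$. For $p=(p^1,p^2,p^3)$, define

$$\Psi(p)=p^1\operatorname{Re}\psi\big((p^3+ip^2)/\ell\big).$$

This function is linear in $p^1$ and harmonic in $(p^2,p^3)$. It is therefore harmonic where $|p^2|<2$ and $|p^3|<\ell+2$. Moreover $\nabla\Psi(\ell ue_3)=\psi(u)e_1$ for $|u|\le1$.

Let $\mathcal B_r=\{|p^1|,|p^2|\le r,\ |p^3|\le\ell+r\}$. Choose a smooth cutoff $\chi$ equal to $1$ on $\mathcal B_1$ and $0$ outside $\mathcal B_{5/4}$, with first and second derivatives $O(1)$. Set

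$$\rho=-\frac{\Delta(\chi\Psi)}{4\pi}=-\frac{\Psi\Delta\chi+2\nabla\chi\cdot\nabla\Psi}{4\pi}.$$

This density is supported in the compact set $K=\mathcal B_{5/4}\setminus\operatorname{int}\mathcal B_1$, which has volume $O(R)$. Cauchy's estimate gives $|\rho|=O(B)$, so $\|\rho\|_1=O(RB)$. For $p\in K$ and $|u|\le1$,

$$1\le\|p-\ell ue_3\|\le\ell\sqrt{2(5/4)^2+(13/4)^2}<4\ell.\tag{2}$$

Since $\chi\Psi$ is smooth and compactly supported, it equals the potential $x\mapsto\int\rho(p)\|p-x\|^{-1}dp$. Taking the gradient at $x=\ell ue_3$ gives

$$\int_K\rho(p)\,f(p-\ell ue_3)\,dp=\psi(u)e_1.\tag{3}$$

By (3), the vector $(\psi(u)e_1)_{u\in\mathcal V}$ is $\|\rho\|_1$ times a point in the convex hull of the compact set

$$\big\{\pm\big(f(p-\ell ue_3)\big)_{u\in\mathcal V}:\ p\in K\big\}\subset\mathbb R^{3|\mathcal V|}.$$

By Carathéodory's theorem, (3) remains true on $\mathcal V$ when $\rho$ is replaced by at most $3V+1$ signed point masses in $K$, of total absolute mass $\|\rho\|_1$. Splitting them gives at most $3V+1+2\|\rho\|_1$ signed masses, each in $[-\frac12,\frac12]$.

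Finally, consider one signed mass $\mu$ at $y=p-\ell ue_3$, and put $m_\pm=\frac34\pm\frac\mu2\in[\frac12,1]$. Since $f(y/\sqrt m)=mf(y)$, unit masses at $y/\sqrt{m_+}$ and $-y/\sqrt{m_-}$ together exert the force $\mu f(y)$. By (2), their distances from the origin lie in $[1,4\sqrt2\,\ell]\subset[1,R]$. Their speeds are at most $\sqrt2\,\ell\le R$. ∎

Lemma 1 allows bodies to pile up. For the separated geometry we use four sliding rows, and encode the function in their sideways offsets.

**Lemma 2.** *Let $S\ge1$ be an integer and $\psi:\{0,\dots,S\}\to[-\frac14,\frac14]$. There are $\delta_0,\dots,\delta_S\in[-1,1]$ such that, for each $u\in\{0,\dots,S\}$, unit masses at the $4(S+1)$ points*

$$\big(2\varsigma'-\delta_j,\ \varsigma,\ 4\varsigma(j-u)\big),\qquad \varsigma,\varsigma'\in\{\pm1\},\quad 0\le j\le S,$$

*exert the force $\psi(u)e_1$ on a unit mass at the origin. These points are at distance at least $1$ from each other and from the origin, and have norm at most $\sqrt{10+16S^2}$.*

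*Proof.* The distance claims can be read from the coordinates. Summing over $\varsigma$ cancels the second and third components of the force. The four bodies with index $j$ contribute $\Pi(\delta_j,4(j-u))$ to the first component, where

$$\Pi(\delta,v)=\frac{2(2-\delta)}{((2-\delta)^2+1+v^2)^{3/2}}-\frac{2(2+\delta)}{((2+\delta)^2+1+v^2)^{3/2}} .$$

We have $\Pi(1,0)=-\Pi(-1,0)=2^{-1/2}-6\cdot10^{-3/2}>\frac12$. Both fractions lie in $[0,6/|v|^3]$. So the indices $j\ne u$ contribute at most $\frac{12}{64}\sum_{i\ge1}i^{-3}<\frac14$ in absolute value.

Consider the continuous map on $[-1,1]^{S+1}$ whose $u$-th component is $\sum_j\Pi(\delta_j,4(j-u))-\psi(u)$. This component is positive on the face $\delta_u=1$ and negative on the face $\delta_u=-1$. By the Poincaré–Miranda theorem, the map has a zero. ∎

#### 3.2.2 Sums of ridge functions

Substituting $u=w\cdot z$ in these lemmas gives a configuration that is affine in $z$. This affine map stretches the direction $w$, so it cannot be the rotation of an encoding. To remove the distortion we add *spectators*: bodies that move with $z$ but exert no net force. The next lemma is proved in Appendix B.

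**Lemma 3.** *In the shell geometry let $R\ge6$ and $h=0$. In the separated geometry let $R\ge8k^{1/3}$ and $h=\lfloor R/8\rfloor$. Let $J\ge2$ be even and $\beta\ge1$. Suppose that*

$$y_j(z)=p_j+(v_j\cdot z)e_3,\qquad \|p_j\|\le R,\quad\|v_j\|\le\beta R\qquad(1\le j\le J)$$

*satisfy $1\le\|y_j(z)\|\le R$ and $\sum_jf(y_j(z))=g(z)e_1$ on $Z$. In the separated geometry, suppose also that the $y_j(z)$ have mutual distances at least $1$, norms at most $R/2$, and second coordinates $\pm1$.*

*If $k\ge Cn(\beta^2J+h)$, then $g$ is realized through an encoding that depends only on $k,R,n,\beta,J$.*

We can now prove the simulation theorem.

**Theorem 2.** *Let $R\ge6$, $\beta\ge1$, and*

$$g(z)=\sum_{l=1}^H\psi_l(w_l\cdot z),$$

*where the $\psi_l$ are $(R,B)$-activations and $\|w_l\|\le\beta$. Suppose that each $w_l\cdot z$ takes at most $V$ values on $Z$, all in $[-1,1]$. If*

$$k\ge Cn\beta^2H(V+RB),$$

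*then $g$ is realized in the shell geometry through an encoding that depends only on $k,R,n,\beta,H,V,B$.*

*Proof.* Apply Lemma 1 to each $\psi_l$, substitute $u=w_l\cdot z$, and take all the resulting bodies together. Add stationary pairs at $\pm e_1$ until the number of bodies reaches an even value $J=O(H(V+RB))$ that depends only on the parameters. Now apply Lemma 3. ∎

**Corollary 1 (Decision trees).** *Suppose a frame-free learner for the shell geometry, with $R=6$ and $\epsilon=1/40$, runs in time $T(k)$. Then depth-$d$ decision trees on $n$ bits can be learned to error $1/10$, under every distribution, in time $T(k)\operatorname{poly}(k)$ for some $k=n^22^{O(d)}$.*

*Proof.* Expand the indicator of each leaf into parities. A $\pm1$-valued tree then takes the form $\sum_I c_I\cos(\pi\sum_{i\in I}a_i)$ on $a\in\{0,1\}^n$, with at most $4^d$ sets $I$, $|I|\le d$ and $|c_I|\le1$. Take

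$$z=\frac{a}{\lceil\sqrt n\rceil},\qquad w_I=\frac{\lceil\sqrt n\rceil}{d}\mathbf 1_I,\qquad\psi_I(u)=\frac{c_I}{4}\cos(\pi du).$$

Theorem 2 applies with $\beta^2=4n$, $H=4^d$, $V=d+1$ and $B=e^{2\pi d}$. The labels are $\pm\frac14$, so the sign of a hypothesis with mean absolute error $1/40$ is wrong with probability at most $1/10$. ∎

### 3.3 Lower bounds for the force law

To reach the exponent of Theorem 1, we realize functions of $\Omega(D\log k)$ bits. Each linear form reads the bits in blocks of length $\Omega(\log k)$, and each activation oscillates $\Omega(D)$ times.

**Lemma 4.** *Work in a standard range, and let $b=\lfloor\frac1{12}\log_2k\rfloor$. Choose an integer $q\ge2$ and define $t$ as follows.*

- *Shell: $q\le k^{1/8}$ and $t=\lfloor\frac{R}{24\pi}\ln(k^{1/8}/\epsilon)\rfloor=\Theta(D)$.*
- *Separated: $q\le R/10$ and $t=\lfloor R/(10q)\rfloor$.*

*Let $N=tb$ and $n=t2^b$. Split $a\in\{0,1\}^N$ into blocks $a_1,\dots,a_t$ of length $b$. Let $z(a)\in\mathbb R^n$ have entries $1/\lceil\sqrt t\rceil$ at the indices $(i,a_i)$ and zeros elsewhere. Then all the functions*

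$$z(a)\mapsto10\epsilon\,\phi(s\cdot a\bmod q),\qquad s\in\mathbb Z_q^N,\quad\phi:\mathbb Z_q\to\{\pm1\},$$

*are realized through a single encoding.*

*Proof.* Note that $\|z(a)\|\le1$. Split $s$ into blocks $s_i$, and write $\{\cdot\}$ for the fractional part. For $r\in\mathbb Z_q$, let $w_r$ have the entry $\frac{\lceil\sqrt t\rceil}{t}\{r\,s_i\cdot a_i/q\}$ at each index $(i,a_i)$. Then $\|w_r\|^2\le4\cdot2^b=:\beta^2$, and

$$w_r\cdot z(a)=\frac1t\sum_{i=1}^t\Big\{\frac{r\,s_i\cdot a_i}{q}\Big\}\in[0,1]\cap\frac1{qt}\mathbb Z .$$

In particular, $t\,w_r\cdot z(a)\equiv r\,s\cdot a/q\pmod 1$.

*Shell.* Fourier inversion gives $\phi(u)=\sum_{r\in\mathbb Z_q}c_r\cos(2\pi ru/q+\vartheta_r)$ with $|c_r|\le1$. Our function is therefore $\sum_r\psi_r(w_r\cdot z)$, where

$$\psi_r(u)=10\epsilon\,c_r\cos(2\pi tu+\vartheta_r).$$

On $\Omega_R$ we have $|\psi_r|\le10\epsilon\,e^{24\pi t/R}\le10k^{1/8}=:B$. Take $H=q$ and $V=qt+1$. Since $t,R\le k^{1/20}$,

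$$n\beta^2H(V+RB)=O\big(t\,4^b\,q\,(qt+Rk^{1/8})\big)=O(k^{3/5}).$$

Theorem 2 now applies.

*Separated.* Put $S=qt\le R/10$. The integer $u=S\,w_1\cdot z(a)$ lies in $\{0,\dots,S\}$ and is congruent to $s\cdot a$ modulo $q$. Apply Lemma 2 to $\psi(u)=\frac14\phi(u\bmod q)$. The resulting $J=O(R)$ bodies have norm at most $R/2$ and have $v_j=\pm4Sw_1$. They therefore meet the hypotheses of Lemma 3, and

$$n(\beta^2J+h)=O(R^24^b)=O(k^{29/30}).\qquad∎$$

#### 3.3.1 Statistical queries and noisy gradient descent

*Noisy gradient descent* is the iteration

$$\theta_{i+1}=\theta_i-\eta_i\big(\mathbb E\,\gamma(\theta_i;X,F(X))+\sigma\xi_i\big).$$

Here $\gamma$ is the gradient of any loss on one example, clipped to the unit ball. The $\xi_i$ are independent standard Gaussian vectors, and the step sizes $\eta_i>0$ are arbitrary.

**Theorem 3.** *In either standard range, there are a number $M=k^{\Omega(D)}$ and one distribution $\mathcal D$ on admissible configurations of unit masses with the following properties.*

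1. *A statistical query algorithm that learns $F$ to error $\epsilon$ under $\mathcal D$ in every frame, with probability $2/3$ and using $Q$ queries of tolerance $\tau$, has $Q/\tau^2\ge\frac23M-1$.*
2. *For every fully connected network, $T$ steps of noisy gradient descent on $\mathcal D$, in the usual coordinates, reach error $\epsilon$ with probability at most*

$$\frac1M+\sqrt{\frac{T}{4\sigma^2M}} .$$

*Proof.* Use Lemma 4 with $q=2$ and the parities $\chi_s(a)=(-1)^{s\cdot a}$. Let $\mathcal S$ consist of those $s$ whose blocks are all nonzero. Then $M:=|\mathcal S|=(2^b-1)^t=k^{\Omega(D)}$.

Let $P_s$ be the law of $(\iota(z(a)),10\epsilon\chi_s(a))$ for uniform $a$. Let $P_\varnothing$ have the same inputs and an independent uniform label in $\{\pm10\epsilon\}$.

All the $P_s$ with $s\in\mathcal S$ are rotations of one another. Indeed, nonzero parities on a block are balanced, so any two differ by a permutation of $\{0,1\}^b$. Such permutations act on $\iota(z(a))$ by permuting coordinates. Fix $s_0\in\mathcal S$, let $U$ realize its function, and let $\mathcal D$ be the law of $U\iota(z(a))$. Every $P_s$ is then the force law under $\mathcal D$ in some frame.

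Let $\gamma$ be any vector-valued function of a labelled example with $\|\gamma\|\le1$. The difference $\mathbb E_{P_s}\gamma-\mathbb E_{P_\varnothing}\gamma$ is the Fourier coefficient at $s$ of

$$a\mapsto\tfrac12\big[\gamma(\iota(z(a)),10\epsilon)-\gamma(\iota(z(a)),-10\epsilon)\big].$$

Parseval's identity gives

$$\sum_{s\in\mathcal S}\|\mathbb E_{P_s}\gamma-\mathbb E_{P_\varnothing}\gamma\|^2\le1.\tag{4}$$

If a hypothesis has error at most $\epsilon$ under $P_s$, its sign has correlation at least $0.8$ with $\chi_s$. Since $2(0.8)^2>1$, Parseval also shows that each hypothesis succeeds for at most one $s$.

For part 1, let the oracle answer with the mean under $P_\varnothing$ whenever that answer is valid. Fix the algorithm's random choices, and consider the run in which every answer is of this kind. By (4), each answer is invalid for at most $1/\tau^2$ values of $s$. For all the remaining $s$, the algorithm returns the same hypothesis. Its success probability, averaged over $s$, is thus at most $(Q/\tau^2+1)/M$.

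For part 2, let $\mathcal T_s$ and $\mathcal T_\varnothing$ be the laws of the training trajectory under $P_s$ and $P_\varnothing$. Their transitions are Gaussian with equal covariances. The chain rule for relative entropy and (4) give

$$\frac1M\sum_{s\in\mathcal S}\mathrm{KL}(\mathcal T_\varnothing\,\|\,\mathcal T_s)=\frac1M\sum_{i<T}\mathbb E_{\mathcal T_\varnothing}\sum_{s\in\mathcal S}\frac{\|\mathbb E_{P_s}\gamma(\theta_i;\cdot)-\mathbb E_{P_\varnothing}\gamma(\theta_i;\cdot)\|^2}{2\sigma^2}\le\frac{T}{2\sigma^2M}.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{T/(4\sigma^2M)}$. A network drawn from $\mathcal T_\varnothing$ succeeds for at most a $1/M$ fraction of $\mathcal S$. This proves the stated bound on average over $s$. By equivariance, the success probability under each $P_s$ equals the success probability under $\mathcal D$. ∎

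Theorems 1 and 3 together show that the least possible value of $Q/\tau^2$ for a frame-free learner is $k^{\Theta(D)}$.

#### 3.3.2 Arbitrary equivariant training

We use the decision version of learning with errors (Regev, 2009), with the following parameters. In dimension $\nu$, let $q$ be a prime in $[\nu^2,2\nu^2]$ and let $m=\lceil2(\nu+1)\log_2q\rceil$. The problem $\mathrm{LWE}_\nu$ is to distinguish a uniform matrix $\bar A\in\mathbb Z_q^{(\nu+1)\times m}$ from a *planted* one. In a planted matrix, the first $\nu$ rows form a uniform matrix $A$ and the last row is $s^{\mathsf T}A+e^{\mathsf T}$. The secret $s$ is uniform, and the entries of $e$ are independent $N(0,\nu)$ variables rounded to integers.

**Theorem 4.** *Work in a standard range, with $1/\epsilon$ an integer. A frame-free learner with running time $T$ gives an algorithm for $\mathrm{LWE}_\nu$ with advantage $1/20$ and running time $T\operatorname{poly}(k)$. This holds for all sufficiently large $\nu$ satisfying*

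$$\nu\le\frac{cD\log k}{\log D}\quad\text{(shell)},\qquad\qquad\nu\le ck^{1/9}\quad\text{(separated)}.$$

*Proof.* For small enough $c$, the modulus $q$ is allowed in Lemma 4 and $(\nu+1)\lceil\log_2q\rceil\le N$. In the shell geometry, this follows from $N=\Theta(D\log k)$, $D\le k^{1/20}$ and $\log q=O(\log D)$. In the separated geometry, it follows from $t\ge\lfloor0.4k^{1/9}/c^2\rfloor$ and $\log q=O(b)$.

Given $\bar A$, generate examples by Regev's encryption. Draw $y\in\{0,1\}$ and $r\in\{0,1\}^m$ uniformly, and set

$$\omega=\bar Ar+(0,\dots,0,y\lfloor q/2\rfloor)\bmod q .$$

Let $a\in\{0,1\}^N$ list the binary digits of $\omega$, padded with zeros. Give the learner $(\iota(z(a)),10\epsilon(-1)^y)$. The input coordinates are rationals with $O(\log k)$ bits, and each example takes $\operatorname{poly}(k)$ time to generate. Run the learner for at most $T$ steps. Accept if the sign of its hypothesis is correct on one fresh example.

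Suppose $\bar A$ is planted. By Markov's inequality, $\|e\|_1<q/8$ with probability $1-o(1)$. On that event, $y$ is determined by

$$(-s,1)\cdot\omega=e\cdot r+y\lfloor q/2\rfloor\pmod q,$$

which is a linear form in $a$ modulo $q$. By Lemma 4, the examples are exact examples of the force law in some frame. We accept with probability at least $\frac23\cdot\frac9{10}-o(1)=\frac35-o(1)$.

Suppose instead that $\bar A$ is uniform. By the leftover hash lemma, $(\bar A,\bar Ar)$ is within total variation distance $\sqrt{q^{\nu+1}/2^m}=o(1)$ of uniform. The hypothesis depends only on $\bar A$ and on randomness independent of the fresh example. We therefore accept with probability at most $\frac12+o(1)$. ∎

Unless this LWE problem can be solved in polynomial time, SGD on a fully connected network cannot learn the force among separated bodies in polynomial time. In the shell geometry with $R$ and $\epsilon$ fixed, a polynomial-time learner would solve $\mathrm{LWE}_\nu$ in time $2^{O(\sqrt{\nu\log\nu})}$. If $\mathrm{LWE}_\nu$ requires time $2^{\nu^{1-o(1)}}$, then learning requires time $k^{(\log k)^{1-o(1)}}$. We avoid assuming fully exponential hardness, since subexponential algorithms have been announced for some variants of LWE (Gao et al., 2026; Lin and Vasudevan, 2026).

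## 4 Conclusions

Newton's law can reproduce arbitrary analytic ridge functions, so an equivariant method that learns it must learn all of them. This fixes the worst-case statistical query cost. The exponent $R^2\log(k/\epsilon)$ of Agarwala et al. can be lowered to $R\log(k/\epsilon)$, and in the shell geometry no further. When every pair of bodies is kept apart, the cost is stretched exponential even within a constant factor of the smallest feasible $R$.

Our lower bounds concern computation, and the bodies in our hard distributions are strongly correlated. The results therefore do not conflict with successful experiments on independently placed bodies. They also do not cover methods that break rotation symmetry, such as Adam and graph networks, or joint training on the forces on all bodies. The exact dependence on $\epsilon$ in the separated geometry remains open.

## A Proof of Theorem 1

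We smear each point mass into a cloud whose field is entire, truncate the power series of that field, and learn the resulting polynomial.

**Smoothing.** For an integer $L\ge3$, define

$$\varrho(v)=v^2\Big(\frac{\sin4v}{4v}\Big)^{2L},\qquad G(r)=\frac{1}{r^3}\cdot\frac{\int_0^r\varrho}{\int_0^\infty\varrho}.$$

The function $G$ is even and entire. On $[0,\frac14]$ we have $\sin(4v)/(4v)\ge\frac12$, so $\int_0^\infty\varrho\ge4^{-L}/192$. For $r\ge1$ we have $\int_r^\infty\varrho\le16^{-L}r^{-3}/3$. Hence

$$|G(r)-r^{-3}|\le64\cdot4^{-L}r^{-6}\qquad(r\ge1).$$

Write $r_j=\|x_j-x_1\|$. Replacing $r_j^{-3}$ by $G(r_j)$ in (1) changes $F$ by at most $64\cdot4^{-L}\sum_jr_j^{-5}$. In the shell geometry the sum is at most $k$. In the separated geometry it is $O(1)$, because at most $(2r+1)^3$ bodies lie within distance $r$ of $x_1$. The change is therefore at most $\epsilon/20$ for a choice of $L=\Theta(\log(k/\epsilon))$ or $L=\Theta(\log(1/\epsilon))$, respectively.

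**Truncation.** Since $|\sin\zeta/\zeta|\le e^{|\zeta|}$, we have $|G|\le\Gamma:=64\cdot4^Le^{16LR}$ on the circle $|\zeta|=2R$. The Taylor coefficients of $G$ thus satisfy $|G_i|\le\Gamma(2R)^{-i}$. Define

$$P(X)=\sum_{j=2}^km_1m_j\,\big((x_j-x_1)\cdot e_1\big)\sum_{i\le d,\ i\text{ even}}G_i\,r_j^i .$$

This is a polynomial of degree at most $d+3$. The truncation adds an error of at most $kR\,\Gamma2^{-d}$, which is at most $\epsilon/20$ for a choice of $d=\Theta(LR)$. In the separated geometry this uses $\log k=O(R)$. So $|P-F|\le\epsilon/10$ on admissible configurations.

**Learning.** Admissible configurations satisfy $\|X\|\le\Lambda:=3R\sqrt k$. In the variables $X/\Lambda$, the absolute values of the coefficients of $r_j^2$ sum to $12\Lambda^2$. Those of $P$ therefore sum to at most

$$\Xi:=2k\Lambda^3\,\Gamma\sum_{i\le d}(27k)^{i/2}=k^{O(d)}.$$

Let $\Phi(X)=(1,X/\Lambda)^{\otimes(d+3)}$. This feature vector has dimension $k^{O(d)}$, entries in $[-1,1]$, and norm at most $\Upsilon:=2^{(d+3)/2}$. We can write $P=\theta^*\cdot\Phi$ with $\|\theta^*\|\le\Xi$. A rotation of $X$ acts orthogonally on $\Phi$, so such a $\theta^*$ exists in every frame.

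Run projected stochastic subgradient descent on the absolute loss over $\|\theta\|\le\Xi$. After $T$ steps, the averaged iterate has expected error at most $\epsilon/10+\Xi\Upsilon/\sqrt T$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). This is at most $\epsilon/3$ for some $T=k^{O(d)}$. Markov's inequality then gives error at most $\epsilon$ with probability $2/3$.

For the statistical query version, estimate each coordinate of the population subgradient with one query. Errors of norm at most $\delta\le1$ change the bound to $\epsilon/10+\Xi(\Upsilon+1)/\sqrt T+2\Xi\delta$. Hence $k^{O(d)}$ queries of tolerance $k^{-O(d)}$ suffice. ∎

## B Proof of Lemma 3

Put body 1 at the origin and give every body mass $1$. Write $\bar z=(1,z)$, so that $\|\bar z\|\le\sqrt2$. The $3J$ coordinates of the given bodies form a vector $A_1\bar z$, where $\|A_1\|_{\mathrm F}^2\le2J\beta^2R^2$. Set

$$\lambda=\lceil\beta R\sqrt{2J}\,\rceil,\qquad A_2=(\lambda^2I-A_1^{\mathsf T}A_1)^{1/2}.$$

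Then $\|A_2\bar z\|\le\sqrt2\lambda$. The spectators will carry the $n+1$ coordinates of $A_2\bar z$.

**The spectators.** A *double row* with track $(i_1,i_2)$ and shift $\xi$ consists of the $2(2h+1)$ points

$$\pm(i_1,\ i_2,\ i_3+\xi),\qquad i_3=-h,\dots,h .$$

It exerts no force at the origin, whatever the shift. For each coordinate $i$ of $A_2\bar z$, take $E$ double rows with shift $\xi_i$, where

$$E=\Big\lceil\frac{64\lambda^2}{R^2(2h+1)}\Big\rceil,\qquad\xi_i=\frac{(A_2\bar z)_i}{\sqrt{2E(2h+1)}} .$$

Then $|\xi_i|\le R/8$. These rows use $2(n+1)E(2h+1)=O(n(\beta^2J+h))$ bodies. For $C$ large, at least three of the $k$ bodies remain.

If an odd number remain, place three at $(2,-2,0)$, $(0,2,-2)$ and $(-2,0,2)$. These points have equal norms and sum to zero, so they exert no force. Place the rest in antipodal pairs, filling further double rows with shift $0$. The last such row may be incomplete. The total force is now $g(z)e_1$.

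**Admissibility.** In the shell geometry, use the track $(2,2)$ for every row. Every spectator then has norm in $[1,R]$.

In the separated geometry, use distinct tracks from $\{2,\dots,h\}^2$. They have room for $2(h-1)^2(2h+1)\ge k$ bodies, because $h\ge k^{1/3}-1$. Two spectators either differ by a nonzero integer in one of their first two coordinates, or lie on one line with a nonzero integer spacing. Each spectator has an integer second coordinate other than $\pm1$, so it is at distance at least $1$ from every $y_j(z)$. Every body other than body 1 has norm in $[1,R/2]$. All pairwise distances therefore lie in $[1,R]$.

**The rotation.** The configuration has the form $X(z)=X_*+A\bar z$. The integer vector $X_*$ contains the masses and the unshifted positions of the spectators, and is zero elsewhere. It depends only on $k,R,n,\beta,J$. By the choice of the shifts,

$$A^{\mathsf T}A=A_1^{\mathsf T}A_1+A_2^2=\lambda^2I .$$

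Also $A^{\mathsf T}X_*=0$, because the offsets $i_3$ in each moving row sum to zero.

By Lagrange's four-square theorem, there is $\alpha\in\mathbb Z^4$ with $\|\alpha\|=\|X_*\|$. It can be found in time $\operatorname{poly}(k,R)$ by exhaustive search. The columns of $A/\lambda$ are orthonormal and orthogonal to $X_*$. Hence some orthogonal $U$ sends $(\alpha,0,\dots,0)$ to $X_*$ and sends the next $n+1$ standard basis vectors to these columns. For $\iota(z)=(\alpha,\lambda,\lambda z,0,\dots,0)$, we obtain $U\iota(z)=X(z)$. ∎
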